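# Sharp Rates for a Rank-Based Distance Approach to Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In Independent Component Analysis (ICA) one observes copies of $Y=AX$, where $X\in\mathbb R^d$ has independent coordinates, and seeks the unmixing matrix $A^{-1}$. Basu (2025) judges a candidate $B$ by a weighted squared distance between the joint empirical distribution function of $BY$ and the product of its margins. He obtains the limit law of this distance at the true matrix for $d=2$, and inverts a rank form of it to build a confidence region.

We study the rank form as a function of $B$, in every fixed dimension and without whitening. The sources have densities and at most one is Gaussian. With no moment assumption, the minimizer and the confidence region converge at rate $n^{-1/3}$. For neither does a faster rate hold for all such sources.

When the means are finite, the region has radius $O_P(n^{-1/2})$ if and only if the sources avoid three explicit configurations. In that case the minimizer is asymptotically normal, and we find the limit law of the minimized statistic. The densities need not be smooth or bounded.

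# 1 Introduction

The law of a distance at the true unmixing matrix determines the coverage of a confidence region. The size of the region and the error of the estimator depend on the distance at all other matrices. In this section we set up that problem, review earlier work and describe our results.

## 1.1 Model and Assumptions

Let $d\ge2$ and let $Y_1,\dots,Y_n$ be independent copies of $Y=AX$. The matrix $A$ is invertible, and the sources $X_1,\dots,X_d$ are independent with distribution functions $F_j$. Unless stated otherwise, we assume:

**(A)** Each source has a Lebesgue density $f_j$, and at most one source is Gaussian.

To fix scales and signs, choose $v\in\mathbb R^d$. Let $\mathcal B$ be the compact set of $d\times d$ matrices whose rows have unit length and nonnegative inner product with $v$. We assume that $B_0=A^{-1}\in\mathcal B$ and that its inner products are positive. For almost every $v$ this is arranged by rescaling the sources. The loss is
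$$\delta(B)=\min_P|B-PB_0|,$$
where $P$ ranges over permutation matrices and $|\cdot|$ is the Frobenius norm.

## 1.2 The Distance, the Estimator and the Region

For $U=BY$ put
$$H_B(y)=\mathbb P(U\le y)-\prod_j\mathbb P(U_j\le y_j),$$
and let $H_{n,B}$ be its empirical version. Let $\Delta_B$ be the same difference for the vector $(F_{U_j}(U_j))_j$. Thus $\Delta_B(u)$ is the copula of $U$ minus $\prod_ju_j$. Let $\Delta_{n,B}$ be the same difference for the empirical law of the $n$ normalized rank vectors, obtained by applying the empirical margins to $BY_1,\dots,BY_n$.

Fix a weight $w$ on $[0,1]$ lying between two positive constants, and define
$$\|g\|^2=\int_{[0,1]^d}g(u)^2\prod_jw(u_j)\,du,\qquad T_n(B)=n\|\Delta_{n,B}\|^2 .$$
For $d=2$ this is $n$ times statistic (50) of Basu (2025). It takes finitely many values, so it has a minimizer $\hat B_n$ over $\mathcal B$. Any choice of minimizer is allowed.

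The law of $T_n(B_0)$ does not depend on the sources. Let $c_n$ be its $(1-\alpha)$-quantile, $0<\alpha<1$. The region $\{B\in\mathcal B:T_n(B)\le c_n\}$ covers $B_0$ with probability at least $1-\alpha$. Its *radius* $\operatorname{rad}_n$ is the supremum of $\delta$ over it, or zero if it is empty.

## 1.3 Established Results

The statistic and its null limit go back to Hoeffding (1948), Blum, Kiefer and Rosenblatt (1961) and Deheuvels (1981). Genest, Quessy and Rémillard (2007) study its power under smooth local copula alternatives. Theorem 2.3.1 of Basu (2025) gives the bivariate null limit for fixed weights. (The chi-square terms there should be uncentred, as the statistic is nonnegative.) Section 3.3 of that thesis computes the first-order drift and formally derives the limit of the estimator. It presupposes the rate $n^{-1/2}$ and identifies two Gaussian sources as an obstruction.

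Copula criteria for ICA were used by Kirshner and Póczos (2008), and the Cramér–von Mises criterion by Herwartz (2018). Drautzburg and Wright (2023) invert independence tests in structural autoregressions.

The closest rigorous results concern other distances. Chen and Bickel (2005) prove root-$n$ consistency of a characteristic function estimator under a second moment condition. Matteson and Tsay (2017) prove it, under regularity conditions, for distance covariance applied to smoothed probability integral transforms. Martinoli, Di Francesco, Moneta and Seri (2026) prove asymptotic normality of the whitened distance covariance estimator, also allowing estimated residuals. They assume moments of order greater than four, bounded densities and a positive definite Hessian.

For the rank distance we need only densities and first moments for normality, and we determine exactly when the Hessian is singular. Identifiability turns out not to exclude this.

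## 1.4 Summary of Results

For a source with finite mean, put $m_j(y)=\mathbb E[(X_j-\mathbb EX_j)\mathbb 1\{X_j>y\}]$. Call the source **special** if there are constants $p_j,r_j$ with
$$f_j(X_j)=p_jF_j(X_j)+r_jm_j(X_j)\quad\text{almost surely.}\tag{1}$$
A model with finite means is **exceptional** if at least one of the following holds:

- **(E1)** two sources are special with $p_j=0$;
- **(E2)** $d\ge3$ and two sources are special with $r_j=0$;
- **(E3)** three sources are special.

Equation (1) constrains the density only where it is positive, so it has non-Gaussian solutions. If $G$ is standard normal, then $G$ conditioned on $|G|>1$ has $(p,r)=(0,1)$. The negative of a standard exponential variable has $(p,r)=(1,0)$, and $-|G|$ has $(p,r)=(\sqrt{2/\pi},1)$. Each configuration therefore occurs in identifiable models.

Under (A) we prove the following.

| Further assumptions | Conclusion | Theorem |
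|---|---|---|
| None | $\delta(\hat B_n)$ and $\operatorname{rad}_n$ are $O_P(n^{-1/3})$ | 3.2.1 |
| Each density continuous or a.e. positive | Both are $O_P(n^{-1/2})$ | 3.2.1 |
| Finite means | $\operatorname{rad}_n=O_P(n^{-1/2})$ exactly when the model is not exceptional | 3.2.1 |
| Exceptional, finite variances, densities of bounded variation | The rate $n^{-1/3}$ for $\operatorname{rad}_n$ is exact | 3.2.1 |
| Finite means, not exceptional | Limit laws for $\hat B_n$ and $T_n(\hat B_n)$ | 3.3.1 |

Theorem 3.4.1 shows that, for the estimator too, every rate faster than $n^{-1/3}$ fails for some fixed source law.

**Organization.** Section 2 analyses the population distance. Section 3 adds the sampling error and proves the results above. Section 4 lists limitations, and Appendix A states the external results used. Constants $c,C>0$ may depend on the model and the weights. Probabilities are outer probabilities where necessary.

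# 2 Analysis of the Population Distance

In this section we determine how fast $\|\Delta_B\|$ grows as $B$ leaves $B_0$. We first prove lower bounds that need no moments. We then differentiate $\Delta_B$ and find the kernel of the derivative.

## 2.1 Preliminaries

The first lemma is the usual identifiability statement (Comon, 1994), allowing singular candidates. The second is a form of Stein's (1972) characterization of the normal law.

**Lemma 2.1.1.** *Let the sources be nonconstant, with at most one Gaussian. If $B\in\mathcal B$ and $BY$ has independent coordinates, then $\delta(B)=0$.*

*Proof.* By Result A.1, each column of $BA$ belonging to a non-Gaussian source has at most one nonzero entry. Suppose the Gaussian column, with source variance $\sigma^2$, has nonzero entries $a,b$ in two rows. The joint characteristic function of these two coordinates is the product of the marginal ones times $e^{-ab\sigma^2st}$. This contradicts independence near the origin.

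All $d$ rows are nonzero, so $BA$ is a scaled permutation matrix. The normalization of $\mathcal B$ forces the scales to be one. ■

**Lemma 2.1.2.** *Let $\xi$ be nonconstant, and consider the functionals $\mathbb Eg(\xi)$, $\mathbb E\xi g(\xi)$, $\mathbb Eg'(\xi)$ on $C_c^\infty(\mathbb R)$. The first is linearly independent of each of the others. If $\xi$ is not Gaussian, all three are linearly independent.*

*Proof.* Suppose $a\mathbb Eg'(\xi)=\mathbb E(b\xi+c)g(\xi)$ for all $g$. If $a=0$, then $b\xi+c=0$ almost surely, so $b=c=0$. Otherwise the law of $\xi$ solves a first-order linear differential equation in the sense of distributions. It then has density proportional to $\exp\{-(bx^2/2+cx)/a\}$. Hence $b\ne0$ and $\xi$ is Gaussian. ■

From now on $K=(k_{jl})$ denotes a matrix with zero diagonal, and $B(K)$ is $(I+K)B_0$ with its rows normalized. This parametrizes a neighbourhood of $B_0$ in $\mathcal B$, with $\delta(B(K))\asymp|K|$. Write $\Delta_K=\Delta_{B(K)}$ and $\Delta_{n,K}=\Delta_{n,B(K)}$. Let $H_K$ be the function $H$ for the vector $U=(I+K)X$.

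Suppose $\Psi\ge0$ is continuous on $\mathcal B$, invariant under row permutations, and zero only where $\delta=0$. By compactness, $\Psi\ge c\delta$ for some $c>0$ unless there is a sequence with
$$t_n=|K_n|\to0,\qquad K_n/t_n\to K\ne0,\qquad \Psi(B(K_n))=o(t_n).\tag{2}$$
We use this for powers of $\|\Delta_B\|$, and for $\|H_B\|_0$, where
$$\|H\|_0^2=\int_{\mathbb R^d}H(y)^2\prod_jw_0(y_j)\,dy$$
and $w_0$ is continuous, positive and integrable. Continuity follows from weak continuity of the law of $BY$. The zero sets are given by Lemma 2.1.1.

## 2.2 Lower Bounds without Moments

**Theorem 2.2.1.** *In each case below there is $c>0$ such that the bound holds for all $B\in\mathcal B$.*

*(a) Under (A), $\|\Delta_B\|\ge c\,\delta(B)^{3/2}$.*

*(b) Under (A), if each $f_j$ is continuous on $\mathbb R$ or positive almost everywhere, then $\|\Delta_B\|\ge c\,\delta(B)$.*

*(c) For arbitrary nonconstant sources with at most one Gaussian, $\|H_B\|_0\ge c\,\delta(B)$.*

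*Proof.* Let $\Psi$ be $\|\Delta_B\|^{2/3}$, $\|\Delta_B\|$ or $\|H_B\|_0$, respectively. Assume (2) and put $U=(I+K_n)X$. We show that $K=0$. In (a) and (b), the density of $(I+sK_n)X$ converges in $L^1$ to that of $X$, uniformly in $0\le s\le1$. In particular $f_{U_j}\to f_j$ in $L^1$.

*Step 1: test functions.* Call a compactly supported Lipschitz function $g$ *adapted* to source $j$ if, for some $\eta>0$, $g'=0$ almost everywhere outside $\{f_j\ge2\eta\}$. For such a $g\neq0$, supported in $[-R,R]$, put
$$E=[-R,R]\cap\{f_j\ge2\eta\},\qquad E_n=E\cap\{f_{U_j}\ge\eta\},\qquad g_n(x)=\int_{-\infty}^x\mathbb 1_{E_n}(g'-\kappa_n),$$
where $\kappa_n$ is the average of $g'$ over $E_n$. The measure of $E\setminus E_n$ tends to zero, and so does $\kappa_n$. Thus the $g_n$ are uniformly Lipschitz and supported in $[-R,R]$, with
$$g_n'\to g'\ \text{in }L^1,\qquad |g_n'|\le Cf_{U_j}.\tag{3}$$

Fix $j\ne l$. We use functions $g_1,\dots,g_d$ with $\mathbb Eg_i(X_i)>0$, of the following kinds:

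- in (a), $g_j\in C_c^\infty$ and the others are adapted;
- in (b), all are adapted;
- in (c), all belong to $C_c^\infty$.

In the adapted coordinates let $g_{in}$ be the approximations just constructed. In the smooth coordinates put $g_{in}=g_i$.

*Step 2: the product expectation nearly factorizes.* Since $g(x)=-\int g'(y)\mathbb 1\{x\le y\}\,dy$,
$$\mathbb E\prod_ig_{in}(U_i)-\prod_i\mathbb Eg_{in}(U_i)=(-1)^d\int H_{K_n}(y)\prod_ig_{in}'(y_i)\,dy.\tag{4}$$
We claim that this is $O(\Psi(B(K_n)))=o(t_n)$. In (c), the integral is over a fixed compact set and the row normalizations tend to one, so Cauchy–Schwarz suffices. In (b), use (3) and substitute $u_i=F_{U_i}(y_i)$.

In (a), make this substitution only for $i\ne j$. It bounds (4) by $CM$, where $M$ is the maximum over $u_j$ of the unweighted $L^2$ norm of $\Delta_{K_n}$ in the other variables. A difference of two copulas is 1-Lipschitz in each variable, so this norm is a 1-Lipschitz function of $u_j$. As $M\le1$,
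$$\|\Delta_{K_n}\|^2\ge c\int_0^{M/2}(M-x)^2\,dx\ge cM^3/4 .$$
This proves the claim.

*Step 3: differentiation.* Let $G_n(x)=\prod_ig_{in}(x_i)$ and $G(x)=\prod_ig_i(x_i)$. Then
$$\frac{\mathbb EG_n(U)-\mathbb EG_n(X)}{t_n}=\int_0^1\mathbb E\Big[\nabla G_n\big((I+sK_n)X\big)\cdot\frac{K_nX}{t_n}\Big]ds\longrightarrow\mathbb E[\nabla G(X)\cdot KX].$$
The integrand vanishes unless $X$ lies in a fixed compact set. In (c) the limit follows by dominated convergence. In (a) and (b), Fubini's theorem justifies the chain rule almost everywhere. The limit then follows by substituting $y=(I+sK_n)x$: the densities converge in $L^1$, while $\nabla G_n\to\nabla G$ boundedly and in measure.

Define
$$\alpha_i(g)=\frac{\mathbb Eg'(X_i)}{\mathbb Eg(X_i)},\qquad\beta_i(g)=\frac{\mathbb EX_ig(X_i)}{\mathbb Eg(X_i)}.$$
Combining Steps 2 and 3 and taking logarithms gives
$$\frac1{t_n}\sum_i\log\frac{\mathbb Eg_{in}(U_i)}{\mathbb Eg_{in}(X_i)}\longrightarrow\sum_{a\ne b}k_{ab}\,\alpha_a(g_a)\beta_b(g_b).$$
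Take two choices of $g_j$ and two of $g_l$, and form the alternating sum of the four relations. The left sides cancel. Writing $D$ for the difference between the two choices, we obtain
$$k_{jl}\,D\alpha_j\,D\beta_l+k_{lj}\,D\beta_j\,D\alpha_l=0.\tag{5}$$

*Step 4: choosing the functions.* We can arrange $D\beta_l\ne0$. In (c), use Lemma 2.1.2. Otherwise take four disjoint bounded intervals, each meeting $\{f_l\ge2\eta\}$ in positive measure. Take one nonnegative adapted function that rises on the first and falls on the second, and another that does so on the third and fourth.

We can also arrange $D\alpha_j\ne0$, with $D\beta_j=0$ if $X_j$ is not Gaussian. In (a) and (c) this is Lemma 2.1.2. In (b) we need that lemma on the vector space of adapted functions.

If $f_j>0$ almost everywhere, each $g\in C_c^\infty$ is approximated by adapted functions as in Step 1, using $E_n=[-R,R]\cap\{f_j\ge1/n\}$. Any linear relation therefore extends to $C_c^\infty$.

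If $f_j$ is continuous, smooth functions compactly supported in a component $J$ of $\{f_j>0\}$ are adapted. A nontrivial relation makes $\log f_j$ a polynomial of degree at most two on $J$. Then $f_j$ cannot vanish at a finite endpoint, so $J=\mathbb R$ and Lemma 2.1.2 applies.

By (5), every row of $K$ belonging to a non-Gaussian source vanishes. If $X_j$ is Gaussian, we now know that $k_{lj}=0$ for all $l\ne j$, and (5) gives $k_{jl}=0$. Thus $K=0$, a contradiction. ■

## 2.3 Linearization

Assume now that the means are finite. Translations affect neither ranks nor copulas, so we take the means to be zero. The drift computed in Basu (2025, Section 3.3) is
$$\Lambda_K(y)=\sum_{j\ne l}k_{jl}f_j(y_j)m_l(y_l)\prod_{i\ne j,l}F_i(y_i).$$
Let $\nu_K$ be the product of the marginal laws of $(I+K)X$, and $q^K$ the vector of their quantile functions. Write $\nu=\nu_0$ and $q=q^0$. Then $\Delta_K=H_K\circ q^K$, and $q^K$ carries Lebesgue measure to $\nu_K$. Define
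$$LK=\Lambda_K\circ q,\qquad \mathcal K=\Big\{K:\text{row $j$ of $K$ is zero whenever }\int f_j^3=\infty\Big\}.$$

We use a simple *transfer principle*. Suppose product laws converge to $\nu$ in total variation, with quantile maps $q^{(n)}$, and $g_n\to g$ in $\nu$-measure. Then $g_n\circ q^{(n)}\to g\circ q$ in Lebesgue measure. Indeed, total variation convergence lets us replace $g_n$ and $g$ by one continuous function, up to errors small in measure, and $q^{(n)}\to q$ almost everywhere.

**Lemma 2.3.1.** *Let the sources have densities and finite means. Let $0<t_n\to0$ and $K_n/t_n\to K$.*

*(a) $\Delta_{K_n}/t_n\to LK$ in measure.*

*(b) If all $K_n\in\mathcal K$, the convergence holds in $L^2$.*

*(c) If the densities have bounded variation and the variances are finite, then for all small $K$,*
$$\|\Delta_K-\Lambda_K\circ q^K\|\le C|K|^{3/2},\qquad\|\nu_K-\nu\|_{TV}\le C|K|.$$
*Here $C$ depends only on $d$, $w$ and bounds for the variations and variances.*

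*Proof.* Put $N_j=(KX)_j$, which is independent of $X_j$, and
$$J_j=\mathbb 1\{X_j+N_j\le y_j\}-\mathbb 1\{X_j\le y_j\}.$$
Expand $\mathbb P(U\le y)=\mathbb E\prod_j(\mathbb 1\{X_j\le y_j\}+J_j)$. The term containing only $J_j$ is
$$\mathbb E\Big[\big(F_j(y_j-N_j)-F_j(y_j)\big)\prod_{l\ne j}\mathbb 1\{X_l\le y_l\}\Big].$$
Replacing the difference by $-N_jf_j(y_j)$ and summing over $j$ gives $\Lambda_K$. With $\omega_j(s)=\sup_{|h|\le s}\|f_j(\cdot+h)-f_j\|_1$, we have
$$\int|F_j(y-s)-F_j(y)+sf_j(y)|\,dy\le|s|\,\omega_j(|s|).$$
Since $\mathbb EN_j=0$, the same inequality controls $F_{U_j}-F_j$. For terms with at least two factors $J$, use $\int|J_j|\,dy_j=|N_j|$. Hence, for any product probability $\pi$ whose marginal densities are bounded by $b$,
$$\int|H_K-\Lambda_K|\,d\pi\le C_b\sum_j\mathbb E\Big[|N_j|\Big(\omega_j(|N_j|)+\sum_l\min(1,|N_l|)\Big)\Big].\tag{6}$$
We also have the pointwise bound
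$$|H_K(y)|\le2\sum_j\mathbb E|F_j(y_j-N_j)-F_j(y_j)|.\tag{7}$$

(a) Since $|N_j|\le|K||X|$, the right side of (6) is $o(|K|)$ by dominated convergence. Taking $\pi$ Gaussian shows that $H_{K_n}/t_n\to\Lambda_K$ in $\pi$-measure, hence in $\nu$-measure. Apply the transfer principle.

(b) Let $e_{jn}(y)=t_n^{-1}\mathbb E|F_j(y-(K_nX)_j)-F_j(y)|$. This vanishes unless $f_j\in L^3$. In that case, continuity of translation and Minkowski's inequality give
$$e_{jn}\to\mathbb E|(KX)_j|\,f_j,\qquad f_{U_j}\to f_j\qquad\text{in }L^3(\mathbb R).$$
So $\int e_{jn}^2f_{U_j}\to(\mathbb E|(KX)_j|)^2\int f_j^3$. Thus $e_{jn}\circ q_j^{K_n}$ converges in measure, and its $L^2$ norm converges to that of the limit. It therefore converges in $L^2$. By (7), the functions $(\Delta_{K_n}/t_n)^2$ are uniformly integrable, and (b) follows from (a).

(c) Now $\omega_j(s)\le Cs$ and $f_j\le C$. Since $f_{U_j}=\mathbb Ef_j(\cdot-N_j)$, we get the total variation bound and $f_{U_j}\le C$. Taking $\pi=\nu_K$ in (6) gives the bound $C|K|^2$. By (7), $|H_K-\Lambda_K|\le C|K|$ pointwise. Multiplying these bounds gives $\int(H_K-\Lambda_K)^2d\nu_K\le C|K|^3$. ■

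## 2.4 Problem with Exceptional Components

The Hessian of the limiting criterion is the quadratic form $2\|LK\|^2$. We now find where it is finite and when it is singular.

**Theorem 2.4.1.** *Assume (A) and finite means. Then $LK\in L^2$ if and only if $K\in\mathcal K$. Moreover, the following are equivalent:*

*(i) the model is not exceptional;*

*(ii) $LK=0$ almost everywhere only for $K=0$;*

*(iii) $\|\Delta_B\|\ge c\,\delta(B)$ on $\mathcal B$ for some $c>0$.*

*Proof.* Put $a_j(u)=f_j(q_j(u))/u$ and $b_j(u)=m_j(q_j(u))/u=-u^{-1}\int_0^uq_j$. The function $b_j$ is not constant, and
$$LK(u)=\Big(\prod_iu_i\Big)\sum_{j\ne l}k_{jl}\,a_j(u_j)b_l(u_l).\tag{8}$$
As a function of $u_j$, $LK$ is a multiple of $f_j\circ q_j$ plus a bounded function. If row $j$ is nonzero, the multiplier is nonzero on a set of positive measure in the other variables. Since $\int_0^1(f_j\circ q_j)^2=\int f_j^3$, Fubini's theorem shows that $LK\in L^2$ implies $K\in\mathcal K$. The converse holds because each $m_l$ is bounded.

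Suppose $LK=0$. If source $j$ is not special, then $1,a_j,b_j$ are linearly independent. The coefficient $\sum_lk_{jl}b_l(u_l)$ of $a_j$ in (8) must vanish, so row $j$ is zero. Set $p_j=r_j=0$ for these sources.

For a special source, $a_j=p_j+r_jb_j$ with $(p_j,r_j)\ne(0,0)$. The functions $b_l(u_l)$ and $b_j(u_j)b_l(u_l)$, $j<l$, are linearly independent. Therefore $LK=0$ exactly when the non-special rows vanish and
$$\sum_jp_jk_{jl}=0\quad\text{for all }l,\qquad r_jk_{jl}+r_lk_{lj}=0\quad\text{for all }j\ne l.\tag{9}$$

Assume (i). With at most one special source, (9) gives $K=0$ at once. Otherwise there are exactly two, say sources 1 and 2. Then
$$p_1k_{12}=p_2k_{21}=r_1k_{12}+r_2k_{21}=0.$$
As (E1) fails, we may suppose $p_1\ne0$. So $k_{12}=0$, and then $k_{21}=0$. For $l\ge3$,
$$r_1k_{1l}=r_2k_{2l}=p_1k_{1l}+p_2k_{2l}=0.$$
As (E2) fails, one of $r_1,r_2$ is nonzero, and again both entries vanish. This proves (ii).

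If (i) fails, relabel the sources concerned as $1,2$ or $1,2,3$. The following matrices solve (9), with all other entries zero.

- Under (E1), take $k_{12}=r_2$ and $k_{21}=-r_1$.
- Under (E2), take $k_{13}=p_2$ and $k_{23}=-p_1$.
- Under (E3), take $k_{jl}=\operatorname{sgn}(j,l,i)\,r_lp_i$ for each permutation $(j,l,i)$ of $(1,2,3)$.

The first two are nonzero. If (E1) and (E2) fail, at least two of the $p_i$ and two of the $r_l$ are nonzero, so the third is nonzero as well. Thus (i) and (ii) are equivalent.

If (iii) fails, then (2) and Lemma 2.3.1(a) give $LK=0$ with $K\ne0$. Conversely, any such $K$ lies in $\mathcal K$, and Lemma 2.3.1(b) gives $\|\Delta_{tK}\|=o(t)$. ■

# 3 Asymptotics of the Rank Process and the Estimator

In this section we show that the sampling error is asymptotically the same at all matrices near $B_0$. The rates and limit laws then follow from Section 2.

## 3.1 Uniform Limit of the Rank Process

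Let $\mathbb G_n=\sqrt n(P_n-P)$ be the empirical process of the source vectors. Put $S_j(u_j)=\{x:F_j(x_j)\le u_j\}$ and
$$Z_n(u)=\mathbb G_n\Big(\bigcap_jS_j(u_j)\Big)-\sum_j\mathbb G_n(S_j(u_j))\prod_{l\ne j}u_l.$$
The law of $Z_n$ does not depend on the sources. By the central limit theorem in $L^2$, $Z_n$ converges in law to a centred Gaussian element $Z$ with covariance
$$\sum_{\substack{J\subset\{1,\dots,d\}\\|J|\ge2}}\ \prod_{j\in J}(u_j\wedge u_j'-u_ju_j')\prod_{j\notin J}u_ju_j'.$$
Every summand is positive semidefinite, and the one with $|J|=d$ defines an injective operator. Hence $\langle Z,h\rangle$ is a nondegenerate normal variable for every $h\ne0$.

**Theorem 3.1.1.** *(a) For sources with continuous distribution functions,*
$$\sup_{B\in\mathcal B}\|\Delta_{n,B}-\Delta_B\|_\infty=O_P(n^{-1/2}).$$

*(b) For sources with densities, and every $\varepsilon_n\to0$,*
$$\sup_{|K|\le\varepsilon_n}\big\|\sqrt n(\Delta_{n,K}-\Delta_K)-Z_n\big\|\xrightarrow{P}0.$$
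*This remains true if the densities depend on $n$ and converge in $L^1$.*

*Proof.* Let $D_n$ be the supremum of $|P_n-P|$ over intersections of at most $d$ closed half-spaces. By Result A.2, $D_n=O_P(n^{-1/2})$. For all $B$,
$$\|H_{n,B}-H_B\|_\infty\le(d+1)D_n.\tag{10}$$
Hyperplanes have probability zero. So almost surely no hyperplane contains $d+1$ observations, and all empirical margins have jumps at most $d/n$.

Given $B$ and $u$, let $\hat y_j$ be the largest observed value of $(BY)_j$ with normalized rank at most $u_j$, or $-\infty$ if there is none. Put $\hat u_j=\mathbb P((BY)_j\le y)|_{y=\hat y_j}$. Then
$$\Delta_{n,B}(u)=(H_{n,B}-H_B)(\hat y)+\Delta_B(\hat u),\qquad|\hat u_j-u_j|\le\tau_n:=D_n+d/n.\tag{11}$$
Part (a) follows from (10) and the Lipschitz property of $\Delta_B$.

For (b), let $B=B(K)$ and $\hat S_j=\{x:(BAx)_j\le\hat y_j\}$. For every $y$ and $\epsilon>0$,
$$\mathbb P\big(\{X_j+(KX)_j\le y\}\triangle\{X_j\le y\}\big)\le\mathbb P(|KX|>\epsilon)+\mathbb P(|X_j-y|\le\epsilon).$$
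So $\hat S_j$ is uniformly close in probability to a coordinate half-space, whose probability is $u_j+o_P(1)$. It follows that $P(\hat S_j\triangle S_j(u_j))=o_P(1)$, uniformly in $u$ and $|K|\le\varepsilon_n$. Expand the product of the empirical margins and use the equicontinuity in Result A.2. This gives, uniformly,
$$\sqrt n(H_{n,B}-H_B)(\hat y)=\mathbb G_n\Big(\bigcap_j\hat S_j\Big)-\sum_j\mathbb G_n(\hat S_j)\prod_{l\ne j}u_l+o_P(1)=Z_n(u)+o_P(1).$$

It remains to replace $\hat u$ by $u$ in (11). The law of $(I+K)X$ and the product of its margins converge in total variation to the same law. Hence its copula density $c_K$ satisfies $\sup_{|K|\le\varepsilon_n}\|c_K-1\|_1\to0$. Put
$$\gamma_j(u_j)=\min\Big(1,\int|c_K-1|\prod_{l\ne j}du_l\Big),$$
extended by zero outside $[0,1]$. Then $|\partial_j\Delta_K|\le\gamma_j$ almost everywhere on each coordinate line, and $\int\gamma_j^2\le\|c_K-1\|_1$. Therefore
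$$|\Delta_K(\hat u)-\Delta_K(u)|\le\sum_j\int_{u_j-\tau_n}^{u_j+\tau_n}\gamma_j.$$
The right side has norm at most $C\tau_n\|c_K-1\|_1^{1/2}=o_P(n^{-1/2})$.

Result A.2 is uniform in the underlying law, and a convergent sequence of densities is compact in $L^1$. So every step also holds for such a sequence. ■

## 3.2 Size of the Confidence Region

**Theorem 3.2.1.** *Assume (A).*

*(a) Both $\delta(\hat B_n)$ and $\operatorname{rad}_n$ are $O_P(n^{-1/3})$.*

*(b) Both are $O_P(n^{-1/2})$ if each density is continuous on $\mathbb R$ or positive almost everywhere. The same holds if the means are finite and the model is not exceptional.*

*(c) If the means are finite and the model is exceptional, there is a sequence with $\sqrt n\,t_n\to\infty$ and*
$$\liminf_n\mathbb P(\operatorname{rad}_n>t_n)\ge1-\alpha.$$
*If also the variances are finite and the densities have bounded variation, this holds for every positive sequence $t_n=o(n^{-1/3})$.*

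*Proof.* By Theorem 3.1.1(b), $T_n(B_0)$ converges in law to $\|Z\|^2$, whose law is continuous. In particular $c_n$ is bounded. For $B$ in the region, or $B=\hat B_n$, Theorem 3.1.1(a) gives uniformly
$$\sqrt n\|\Delta_B\|\le\max(c_n,T_n(B_0))^{1/2}+O_P(1)=O_P(1).$$
Parts (a) and (b) now follow from Theorems 2.2.1 and 2.4.1.

For (c), take $K\ne0$ with $LK=0$. Suppose $s_n\to0$ and $\sqrt n\|\Delta_{s_nK}\|\to0$. By Theorem 3.1.1(b), $T_n(B(s_nK))-T_n(B_0)=o_P(1)$. So $B(s_nK)$ lies in the region with probability tending to $1-\alpha$, and its loss is of order $s_n$. Since $\|\Delta_{sK}\|=o(s)$, we can choose such a sequence with $\sqrt n\,s_n\to\infty$.

Under the additional assumptions, $\Lambda_K$ is bounded and vanishes $\nu$-almost everywhere. Lemma 2.3.1(c) gives
$$\|\Delta_{sK}\|^2\le Cs^2\int\Lambda_K^2\,d\nu_{sK}+Cs^3\le Cs^3 .$$
Every $s_n=o(n^{-1/3})$ is then allowed. ■

For example, take $d=3$, two negative exponential sources and one Gaussian source. This model is identifiable, and its confidence region shrinks only at rate $n^{-1/3}$.

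## 3.3 Asymptotic Distribution of the Estimator

Permute the rows of $\hat B_n$ to bring it closest to $B_0$. With probability tending to one, we may then write $\hat B_n=B(\hat K_n)$. In a model that is not exceptional, define the continuous linear map
$$K^*(z)=\arg\min_{K\in\mathcal K}\|z+LK\|,\qquad z\in L^2.$$
The argument below adapts the projection method of Pollard (1980). Lower semicontinuity replaces differentiability in the directions outside $\mathcal K$.

**Theorem 3.3.1.** *Assume (A) and finite means.*

*(a) For $K\in\mathcal K$, $T_n(B(K/\sqrt n))\xrightarrow{d}\|Z+LK\|^2$. For $K\notin\mathcal K$, it tends to infinity in probability.*

*(b) If the model is not exceptional, then*
$$\big(\sqrt n\hat K_n,\ T_n(B_0),\ T_n(\hat B_n)\big)\xrightarrow{d}\big(K^*(Z),\ \|Z\|^2,\ \|Z+LK^*(Z)\|^2\big).$$
*The matrix $K^*(Z)$ is centred normal and nondegenerate on $\mathcal K$. Thus row $j$ has exact rate $n^{-1/2}$ if $\int f_j^3<\infty$, and error $o_P(n^{-1/2})$ otherwise.*

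*Proof.* Part (a) follows from Theorem 3.1.1 and Lemma 2.3.1, with Fatou's lemma when $LK\notin L^2$.

For (b), we first consider deterministic sequences $z_n\to z$ in $L^2$ and $K_n\to0$ such that
$$\|z_n+\sqrt n\Delta_{K_n}\|\le\|z_n+LK^*(z_n)\|+o(1).\tag{12}$$
Then $\sqrt n\Delta_{K_n}$ is bounded in $L^2$, so $\sqrt nK_n$ is bounded by Theorem 2.4.1. Pass to a subsequence on which $\sqrt nK_n\to K$.

By Lemma 2.3.1(a), $\sqrt n\Delta_{K_n}\to LK$ in measure. Boundedness implies that $LK\in L^2$ and that the convergence is also weak. Hence $K\in\mathcal K$ and
$$\|z+LK\|\le\liminf\|z_n+\sqrt n\Delta_{K_n}\|\le\|z+LK^*(z)\|.$$
By uniqueness, $K=K^*(z)$. So $\sqrt nK_n-K^*(z_n)\to0$, and the difference of the two norms in (12) tends to zero. Arguing along subsequences, the same conclusions hold whenever $z_n$ stays in a compact set.

By Theorem 3.2.1, $\hat K_n=O_P(n^{-1/2})$. Compare $\hat B_n$ with $B(K^*(Z_n)/\sqrt n)$. Theorem 3.1.1 and Lemma 2.3.1(b) show that $(Z_n,\hat K_n)$ satisfies (12) with error $o_P(1)$. Since $Z_n$ is tight,
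$$\sqrt n\hat K_n=K^*(Z_n)+o_P(1),\qquad T_n(\hat B_n)=\|Z_n+LK^*(Z_n)\|^2+o_P(1).$$
The joint limit follows. Nondegeneracy holds because $K^*$ maps onto $\mathcal K$ and $Z$ has injective covariance. ■

## 3.4 Sharpness of the Cube-Root Rate

A large confidence region does not by itself imply a slow estimator. To obtain one, we perturb an exceptional law by an amount $n^{-1/6}$. The classical Baire category method then produces a single law that is unfavourable at infinitely many sample sizes.

**Theorem 3.4.1.** *Let $d\ge2$, $B_0=I$, $v=(1,\dots,1)$ and $0<\zeta_n\to0$. There is a fixed source law satisfying (A), with bounded densities and all moments finite, such that for every choice of minimizers*
$$\limsup_n\mathbb P\big(\delta(\hat B_n)>\zeta_nn^{-1/3}\big)=1.$$

*Proof.* Let $\mathcal S$ be the set of even measurable $s:\mathbb R\to[0,1]$ that equal 0 on $[-1,1]$ and 1 outside $[-2,2]$. It is compact and metrizable in the weak-* topology. Define the probability density $f_s$ by
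$$m_s(y)=c_s\exp\Big(-\int_0^yt\,s(t)\,dt\Big),\qquad f_s=s\,m_s,$$
where $c_s$ normalizes $f_s$. This density is symmetric, bounded and non-Gaussian, with Gaussian tails. Also $m_s(y)=\int_y^\infty tf_s(t)\,dt$.

Under $P_s$, let $X_1$ have density $f_s$, let $X_2$ be standard normal with density $\varphi$, and let any other sources be standard logistic. The map $s\mapsto P_s$ is weakly continuous. Let $E_n$ be the event that every minimizer has loss greater than $\zeta_nn^{-1/3}$.

*Step 1: a perturbed law.* Fix $s\in\mathcal S$ that is the indicator of a finite union of intervals, with $\int_1^2s>0$. Such functions are dense in $\mathcal S$. Put
$$s_n=s\,(1-n^{-1/6}\mathbb 1_{[-2,2]}).$$
We will show that $P_{s_n}(E_n)\to1$.

Let $L$ and $q$ refer to $P_s$. Its first two sources are special with $(p,r)=(0,1)$. A logistic source is not special, since (1) would force $f'=(p-ry)f$. By (9), the kernel of $L$ is spanned by the matrix $K_0$ whose nonzero entries are $k_{12}=1$ and $k_{21}=-1$.

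Write $K=tK_0+K'$ with $K'\in\mathcal K'=\{K:k_{12}=0\}$. Then $L$ is injective on $\mathcal K'$. Let $V=L\mathcal K'$ and
$$h=-\Big[\mathbb 1_{[-2,2]}(y_1)f_s(y_1)\varphi(y_2)\prod_{i\ge3}F_i(y_i)\Big]_{y=q(u)}.$$
The function $f_s\circ q_1$ agrees almost everywhere with $m_s\circ q_1$, which is continuous and positive on $(0,1)$. So the elements of $V$ are continuous in $u_1$, up to null sets, whereas $h$ has a jump inside $(0,1)$. Hence $h\notin V$.

*Step 2: the drift.* Under $P_{s_n}$,
$$\Lambda_{K_0}(y)=(s_n(y_1)-1)\,m_{s_n}(y_1)\varphi(y_2)\prod_{i\ge3}F_i(y_i),$$
and $s_n-1=-(1-s)-n^{-1/6}s\mathbb 1_{[-2,2]}$. The densities $f_{s_n}$ have uniformly bounded variations and variances. They converge to $f_s$ uniformly and in $L^1$, and $m_{s_n}\to m_s$ uniformly.

By Lemma 2.3.1(c), the set $\{s(y_1)=0\}$ has $\nu_K$-measure $O(|K|)$. So the term $1-s$ contributes $O(|K|^{3/2})$ in norm to $t\Lambda_{K_0}\circ q^K$. The same lemma now gives
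$$\big\|\Delta_K-tn^{-1/6}h_{n,K}-L_{n,K}K'\big\|\le C|K|^{3/2}.\tag{13}$$
Here $h_{n,K}$ is defined like $h$, with $s\,m_{s_n}$ and $q^K$ in place of $f_s$ and $q$. The linear map $L_{n,K}$ sends $K''\in\mathcal K'$ to $\Lambda_{K''}\circ q^K$, computed under $P_{s_n}$. By the transfer principle and bounded convergence, $h_{n,K}\to h$ and $L_{n,K}\to L|_{\mathcal K'}$ in norm, uniformly for $|K|\le n^{-1/4}$.

*Step 3: distant matrices do better.* Put $\phi_z(x)=\operatorname{dist}(z+xh,V)$. If $|K|\le C\zeta_nn^{-1/3}$, both $\sqrt n|t|n^{-1/6}$ and $\sqrt n|K|^{3/2}$ tend to zero. The range of $L_{n,K}$ converges to $V$. Thus (13) and Theorem 3.1.1(b) imply
$$\min_{\delta(B)\le\zeta_nn^{-1/3}}T_n(B)^{1/2}\ge\phi_{Z_n}(0)-o_P(1).$$
Now fix $x>0$ and take $t=\pm xn^{-1/3}$. Choose $K'=O_P(n^{-1/2})$ to minimize $\|Z_n\pm xh+\sqrt nLK'\|$. The same two results give
$$\min_{B\in\mathcal B}T_n(B)^{1/2}\le\min\{\phi_{Z_n}(x),\phi_{Z_n}(-x)\}+Cx^{3/2}+o_P(1),$$
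with $C$ independent of $x$. By the portmanteau theorem,
$$\liminf_nP_{s_n}(E_n)\ge\mathbb P\big(\min\{\phi_Z(x),\phi_Z(-x)\}+Cx^{3/2}<\phi_Z(0)\big).$$
Let $h^\perp\ne0$ be the part of $h$ orthogonal to $V$. Almost surely $\phi_Z'(0)=\langle Z,h^\perp\rangle/\phi_Z(0)\ne0$. A linear gain exceeds $Cx^{3/2}$ for small $x$, so the right side tends to one as $x\downarrow0$. Hence $P_{s_n}(E_n)\to1$.

*Step 4: one fixed law.* The value of $T_n(B)$ is determined by the signs of the coordinates of the vectors $B(Y_i-Y_k)$. By Result A.3, $E_n$ is therefore a semialgebraic subset of the sample space, with Lebesgue-null boundary. So $s\mapsto P_s(E_n)$ is continuous, and the sets
$$O_N=\bigcup_{n\ge N}\{s\in\mathcal S:P_s(E_n)>1-1/N\}$$
are open. They are dense by Steps 1–3, since $s_n\to s$. By Baire's theorem some $s$ belongs to all of them. The law $P_s$ has the required property. ■

## 3.5 Two Ways to Restore the Root-$n$ Rate

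The slow rate comes from combining ranks with an integrated norm. Ranks compress a gap or an edge of the support into a thin strip of the unit cube, and the integral gives that strip little weight. Changing either ingredient removes the problem.

**Corollary 3.5.1.** *Let the sources be nonconstant, with at most one Gaussian. No densities or moments are assumed.*

*(a) Every minimizer over $\mathcal B$ of the fixed-weight distance $\|H_{n,B}\|_0$ has loss $O_P(n^{-1/2})$.*

*(b) Suppose the $F_j$ are continuous, and replace $T_n(B)$ by $\sqrt n\|\Delta_{n,B}\|_\infty$. The resulting distribution-free region has radius $O_P(n^{-1/2})$, and every minimizer has loss $O_P(n^{-1/2})$.*

*Proof.* For (a), combine (10) with Theorem 2.2.1(c). For (b), that theorem gives
$$\|\Delta_B\|_\infty=\|H_B\|_\infty\ge c\|H_B\|_0\ge c'\delta(B).$$
Apply Theorem 3.1.1(a), which also shows that the critical values are bounded. ■

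# 4 Limitations and Conclusion

The results concern global minimizers in fixed dimension, and their constants depend on the source law. For a given exceptional law we bound the error of the estimator but do not determine its exact rate. With infinite means we prove rates, but neither a limit law for the estimator nor a necessary condition for the root-$n$ rate. Whitened versions of the procedure are not treated.

For identifiable sources with densities, the best rate that the rank distance always attains is $n^{-1/3}$. With finite means, the exact obstruction to a root-$n$ confidence region is (E1)–(E3), of which a pair of Gaussian sources is only one instance. Outside these configurations, the limit theorem at the true matrix extends to the estimated matrix.

# Appendix A: Supplemental Results

**Result A.1** (Darmois–Skitovich; Kagan, Linnik and Rao, 1973, Chapter 3). *If the $X_l$ are independent, and $\sum a_lX_l$ and $\sum b_lX_l$ are independent, then each $X_l$ with $a_lb_l\ne0$ is Gaussian or constant.*

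**Result A.2** (van der Vaart and Wellner, 1996, Sections 2.6, 2.8 and 2.14). *The intersections of at most $d$ closed half-spaces in $\mathbb R^d$ form a Vapnik–Chervonenkis class $\mathcal C$. The expectation of $\sup_{S\in\mathcal C}|\mathbb G_n(S)|$ is bounded uniformly in $n$ and $P$. For every $\eta>0$,*
$$\lim_{\epsilon\downarrow0}\limsup_n\sup_P\ \mathbb P\Big(\sup_{S,S'\in\mathcal C,\ P(S\triangle S')<\epsilon}|\mathbb G_n(S)-\mathbb G_n(S')|>\eta\Big)=0.$$

**Result A.3** (Bochnak, Coste and Roy, 1998, Chapter 2). *A set defined by finitely many polynomial inequalities, logical operations and quantifiers over real variables is semialgebraic. Its boundary has smaller dimension than the ambient space, and hence Lebesgue measure zero.*

# Bibliography

Basu, D. (2025). *A distance-based approach to independent component analysis*. PhD thesis, Concordia University.

Blum, J. R., Kiefer, J., & Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Annals of Mathematical Statistics*, 32, 485–498.

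Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chen, A., & Bickel, P. J. (2005). Consistent independent component analysis and prewhitening. *IEEE Transactions on Signal Processing*, 53, 3625–3632.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing*, 36, 287–314.

Deheuvels, P. (1981). An asymptotic decomposition for multivariate distribution-free tests of independence. *Journal of Multivariate Analysis*, 11, 102–113.

Drautzburg, T., & Wright, J. H. (2023). Refining set-identification in VARs through independence. *Journal of Econometrics*, 235, 1827–1847.

Genest, C., Quessy, J.-F., & Rémillard, B. (2007). Asymptotic local efficiency of Cramér–von Mises tests for multivariate independence. *Annals of Statistics*, 35, 166–191.

Herwartz, H. (2018). Hodges–Lehmann detection of structural shocks: An analysis of macroeconomic dynamics in the Euro area. *Oxford Bulletin of Economics and Statistics*, 80, 736–754.

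Hoeffding, W. (1948). A non-parametric test of independence. *Annals of Mathematical Statistics*, 19, 546–557.

Kagan, A. M., Linnik, Y. V., & Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Kirshner, S., & Póczos, B. (2008). ICA and ISA using Schweizer–Wolff measure of dependence. In *Proceedings of the 25th International Conference on Machine Learning*.

Martinoli, M., Di Francesco, D., Moneta, A., & Seri, R. (2026). Distance covariance for ICA-based identification: Asymptotic theory and estimation. arXiv:2612.18562.

Matteson, D. S., & Tsay, R. S. (2017). Independent component analysis via distance covariance. *Journal of the American Statistical Association*, 112, 623–637.

Pollard, D. (1980). The minimum distance method of testing. *Metrika*, 27, 43–70.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 2, 583–602.

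van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
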